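# Distributed Scheduling under Deadlines and Per-Slot Capacity in Wireless Mesh Networks: Tight Optimality Gaps

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper considers deadline-constrained flows in a wireless mesh network whose subcarrier and power budgets must hold in every slot. Wang and Wang state that a policy gradient method with collision avoidance has optimality gap $O(1/T)$ after $T$ iterations. Their benchmark meets the budgets only on average, and in general no collision-free scheduler approaches it. Here the benchmark is the best centralized scheduler that meets the budgets in every slot. An adaptive-price distributed scheduling (APDS) method is proposed, in which prices and reward-shaping potentials react to recent traffic. With $C$ subcarriers and $T$ iterations of neighbor-to-neighbor messages, it loses
$$O\big(C/T+1+\sqrt{\nu C}\big)$$
reward per node and slot, where $\nu$ is the variance of independent packet erasures. The constant is independent of the network size, and the joint law of arrivals and fading is arbitrary and unknown. A matching lower bound holds for every scheduler with the same information radius. For reliable links and link outages, the relative gap of a loaded network falls to $O(1/C)$, whereas earlier guarantees are of order $1/\sqrt C$ and need concentrated traffic. Finally, for concentrated traffic, one spare slot in the deadlines gives an $O(1/C)$ gap in polynomial time at any erasure rate.

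**Keywords:** distributed scheduling, wireless mesh networks, deadlines, per-slot constraints, lower bounds

## 1 Introduction

Control, sensing and vehicular applications send packets that are worthless after a deadline. In a wireless mesh network these packets cross several hops, nearby nodes share $C$ subcarriers, and no node sees the whole network. Each node must choose routes, subcarriers and power from nearby information. The question is how much reward is lost by deciding locally.

Wang and Wang [1] average the budgets over time and obtain a constrained Markov decision process (CMDP). They treat it with policy gradient-based distributed scheduling (PGDS), which cancels some transmissions whenever an interference field is overloaded. Their main result [1, Theorems 2 and 3] states that the gap to the CMDP optimum is $O(1/T)$, with or without cancellation. With cancellation the gap need not vanish, as Section 3.2 shows. The established guarantees for per-slot budgets [2–5] have a relative gap of order at least $1/\sqrt C$, and they require the load to concentrate around its mean.

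This paper determines the worst-case gap between distributed scheduling and the true optimum, up to constants that depend only on local parameters. Its contributions are the following.

- A sample-based APDS method is designed. It converges at rate $O(1/T)$ to a value that bounds every centralized collision-free scheduler from above (Theorem 1).
- APDS never exceeds a budget and loses $O(C/T+1+\sqrt{\nu C})$ per node and slot. For divisible traffic only the $1/T$ term remains (Theorem 2).
- Each of the three terms is shown to be necessary, even with unlimited computation and full knowledge of the past (Theorem 3).
- The computation of APDS per node is independent of the network size but exponential in $T$. A polynomial-time variant is given for deadlines with one spare slot (Theorem 4).

Section 2 reviews earlier work. Sections 3 and 4 formulate and decompose the problem. Section 5 gives the algorithms, and Section 6 states the guarantees. Section 7 compares them with existing ones, and Section 8 concludes. All proofs are in the appendices.

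## 2 Related Work

Earlier results concern average budgets, per-slot budgets, or general multistage problems.

Under average budgets, Singh and Kumar [2] showed that deadline scheduling splits into single-packet problems coupled by fixed prices. PGDS builds on this idea. For general CMDPs, primal-dual policy gradient has rate $O(1/\sqrt T)$ [6], and a modified method has rate $O(\log T/T)$ [7]. These rates do not control the load of an individual slot.

Under per-slot budgets, truncating a fixed-price policy loses an $O(1/\sqrt C)$ fraction as capacity and traffic are scaled together [2]. Interference is treated in [3]. Tsanikidis and Ghaderi [4] obtain a $(1-3\epsilon)$-approximation when capacities are of order $\epsilon^{-2}\log(\tau/\epsilon)$, where $\tau$ bounds the route length, and they consider wireless networks in [5]. Nearly linear gaps in the inverse system size are known for centralized control of related models, under a uniqueness condition [8] or under non-degeneracy and local stability [9]. No such condition is used here.

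For multistage stochastic programs, Cetin, Chen and Goldberg [10] and Zhang and Jaillet [11] run first-order methods on history-dependent decisions and evaluate the iterates recursively. APDS uses their device, together with the Chambolle–Pock iteration [12] and potential-based reward shaping [13]. The methods in [10, 11] are centralized. The lower bounds below use the classical fact that local algorithms cannot distinguish inputs with the same local views [14, 15]. That a short delay can sharply reduce regret was observed for online allocation by Xie, Ma and Xin [16]. What this paper adds is the matching pair of bounds for distributed deadline scheduling, including the erasure term, and the multi-hop guarantee with a single spare slot.

## 3 Network Model and Problem Formulation

### 3.1 Network Model

The network has $N$ nodes and maximum degree $\Delta$. In one *exchange*, every node sends a control message to each neighbor. The interference field $\mathcal I_i$ is a set of neighbors of node $i$. Flow $f$ has a source, a destination, a deadline $\tau_f\le\tau$, and a reward $w_f\in[0,1]$ per packet delivered on time. The state $s=(f,i,h)$ of a packet records its flow, its node and its number of remaining slots.

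In each slot a packet is dropped, waits, or is transmitted on an admissible link with $n_{\rm c}$ subcarriers and $n_{\rm p}$ power units, where $n_{\rm c},n_{\rm p}\in\{1,\dots,u\}$. A packet whose transmission fails stays at its node. A *pair* $e$ is a state $s_e$ together with waiting or one admissible transmission. Let $\mathcal E(s)$ be the set of pairs of state $s$. Each node has at most $m$ pairs, and hence at most $m$ states. The numbers $\Delta,m,u,\tau$ are the *local parameters*.

Node $i$ owns two budgets. The nodes in $\{i\}\cup\mathcal I_i$ may together use $C$ subcarriers, and node $i$ may use $P$ power units. Let $b_k$ be the size of budget $k$, and let $u_{ke}\in\{0,\dots,u\}$ be its use by pair $e$. If $X_t(e)$ packets take pair $e$ in slot $t$, then
$$\sum_e u_{ke}X_t(e)\le b_k\qquad\text{for all }k\text{ and }t. \tag{1}$$
As in the constraints of [1], half-duplex operation is not imposed. Interference enters only through the subcarrier budgets.

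The *environment* $\xi_t$ is revealed at the start of slot $t$. It contains the arrivals of slot $t$ and the channel gains of slot $t-1$. The $\xi_t$ are i.i.d., and arrivals have finite variance. Their law is otherwise arbitrary, and components may be correlated across the network. Each node observes its own arrivals and links.

Given $\xi_{t+1}$ and the past, the transmissions of slot $t$ succeed independently with probabilities $p_e(\xi_{t+1})$. Each $p_e$ is a known function of the link gain. Define
$$\nu=\sup_{e,\xi}\,p_e(\xi)\big(1-p_e(\xi)\big)\in[0,1/4].$$
Thus $\nu=0$ for reliable links, and also for outage channels, where the gain determines success.

Let $a_\xi(s)$ be the number of external arrivals into state $s$. Let $M_\xi(s|e)$ be the probability that pair $e$ leads to state $s$, and let $r_\xi(e)$ be its expected delivery reward. Put $\bar r=\mathbb E r_\xi$. Delivered packets leave the network, so
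$$r_\xi(e)+\sum_sM_\xi(s|e)\le1. \tag{2}$$
The population of state $s$ is
$$Y_t(s)=a_{\xi_t}(s)+\sum_eM_{\xi_t}(s|e)X_{t-1}(e)+\gamma_t(s), \tag{3}$$
where the erasure noise $\gamma_t$ has mean zero given $\xi_t$ and the past.

### 3.2 Reward Maximization Problem

A scheduler causally chooses nonnegative integers $X_t(e)$ subject to (1) and $\sum_{e\in\mathcal E(s)}X_t(e)\le Y_t(s)$. Starting from an empty network, its average reward over $L$ slots is
$$R_L=\frac1L\sum_{t=1}^L\bar r\cdot\mathbb EX_t .$$
Let $\mathrm{OPT}$ be the supremum of $\limsup_LR_L$ over all schedulers, including centralized ones that know the law of the environment.

The benchmark $R^*$ of [1] imposes (1) only on average. Consider one reliable link with deadline one, unit rewards, ample power and one subcarrier per packet. If $0$ or $2C$ packets arrive with equal probability, then $R^*=C$ and $\mathrm{OPT}=C/2$. Hence [1, Theorem 3], read as a bound on the optimum minus the achieved reward, cannot hold. The attainable benchmark is $\mathrm{OPT}$.

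## 4 Problem Decomposition

Instead of averaging the budgets, this section averages only the erasure noise. A *history* is a sequence $\omega=(\dots,\xi_{-1},\xi_0)$ with the product law. Write $\omega^-$ for $\omega$ without its last entry, $\omega\zeta$ for $\omega$ with $\zeta$ appended, and $\omega_t$ for the history in slot $t$.

A *plan* is a measurable function $x(e;\omega)\in[0,\tau C]$. Its value is $R(x)=\bar r\cdot\mathbb Ex$. Define
$$
\begin{aligned}
(Bx)(s;\omega)&=\sum_{e\in\mathcal E(s)}x(e;\omega)-\sum_eM_{\xi_0}(s|e)\,x(e;\omega^-), & c(s;\omega)&=a_{\xi_0}(s),\\
(Bx)(k;\omega)&=\sum_eu_{ke}\,x(e;\omega), & c(k;\omega)&=b_k .
\end{aligned}
$$
A plan is *feasible* if $Bx\le c$ almost surely. Let $U$ be the supremum of $R(x)$ over feasible plans. The following bound is proved in Appendix A.

**Lemma 1** Every scheduler satisfies $R_L\le U$ for all $L$. In particular, $\mathrm{OPT}\le U$.

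Replacing $a_\xi,M_\xi,r_\xi$ by their means gives the *mean network*. Its plans are constant vectors, and its value $U$ is the average-budget optimum $R^*$ in linear-programming form.

Inner products and norms $\|\cdot\|$ are those of $L^2$ over histories. Introduce multipliers $z=(\phi,\lambda)$, with a potential $\phi(s;\omega)\in[0,1]$ for each state and a price $\lambda(k;\omega)\in[0,1]$ for each budget. The Lagrangian and the penalized value are
$$\mathfrak L(x,z)=R(x)-\langle z,Bx-c\rangle,\qquad \Psi(x)=\min_z\mathfrak L(x,z)=R(x)-\mathbb E\,|(Bx-c)_+|_1 .$$
If $\zeta$ is a fresh environment, then $(\omega^-,\xi_0)$ has the law of $(\omega,\zeta)$. The adjoint of $B$ is therefore
$$(B^*z)(e;\omega)=\phi(s_e;\omega)-\mathbb E_\zeta\sum_sM_\zeta(s|e)\phi(s;\omega\zeta)+\sum_ku_{ke}\lambda(k;\omega). \tag{4}$$
Each entry of $B$ or $B^*$ involves only one node and its neighbors.

## 5 Scheme and Algorithms in the APDS Method

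### 5.1 Reward Feedback and Auxiliary Reward

The nodes first record $T^2$ independent environments $\zeta_{n,l}$, $1\le n,l\le T$, in a separate measurement period. Each node stores only its own components. In iteration $n$, pair $e$ receives the feedback
$$G_n(e;\omega)=\frac1T\sum_{l=1}^T\Big[r_{\zeta_{n,l}}(e)+\sum_sM_{\zeta_{n,l}}(s|e)\,\phi_{n-1}(s;\omega\zeta_{n,l})\Big]-\phi_{n-1}(s_e;\omega)-\sum_ku_{ke}\lambda_{n-1}(k;\omega).$$
This is the delivery reward, plus a potential difference, minus the resource cost. The potential difference plays the role of the auxiliary reward in [1], but here the potential is learned. Put $\rho=u(\Delta+4)\sqrt m$, and let $[\cdot]_a^b$ denote clipping to $[a,b]$.

**Algorithm 1: Plan update.**

1. Set $x_0=0$, $z_0=0$, $\eta=\tau C/(3\rho)$ and $\theta=3/(2\rho\tau C)$.
2. For $n=1,\dots,T$, set
$$x_n=[x_{n-1}+\eta G_n]_0^{\tau C},\qquad z_n=\big[z_{n-1}+\theta\big(B(2x_n-x_{n-1})-c\big)\big]_0^1 .$$
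3. Return $\bar x=\frac1T\sum_{n=1}^Tx_n$.

These functions are never tabulated. In slot $t$ only $\bar x(\omega_t)$ is needed. It depends on at most the last $T$ environments, so observation starts $T$ slots before scheduling. Evaluating iteration $n$ at one history requires iteration $n-1$ at no more than $2T+2$ histories, and all of them can share the same two exchanges. A slot therefore takes $2T$ exchanges and $(2T+2)^T\,\mathrm{poly}(T,m,\Delta)$ operations per node, whatever $N$ and $C$ are.

### 5.2 Determination of Resources

Two further exchanges turn a plan $x$ into a schedule.

**Algorithm 2: Resource determination in slot $t$.**

1. The owner of budget $k$ computes the load $\Lambda_k=\sum_eu_{ke}x(e;\omega_t)$. It announces $\alpha_k=b_k/\Lambda_k$ if $\Lambda_k>b_k$, and $\alpha_k=1$ otherwise.
2. Pair $e$ receives the quota $q_t(e)=\lfloor x(e;\omega_t)\min_{k:u_{ke}>0}\alpha_k\rfloor$. An empty minimum equals $1$.
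3. Each state fills its quotas with available packets, in any order, and drops the remaining packets.

The quotas satisfy (1), so no budget is ever exceeded. APDS is Algorithm 2 applied to $\bar x$.

## 6 Optimality and Convergence

### 6.1 Convergence of the Plan

Let $g=5\tau u(\Delta+4)m^{3/2}$. The following result is proved in Appendix B.

**Theorem 1** For every network and every $T\ge1$,
$$U-\mathbb E\,\Psi(\bar x)\le \frac{NgC}{T},$$
where the expectation is over the recorded samples.

For the mean network, this is an $O(1/T)$ bound for the problem of [1, Theorem 2], with constraint violations charged to the method.

### 6.2 With Per-Slot Capacity

The main result is proved in Appendix C.

**Theorem 2** APDS satisfies (1) in every slot, and for all $T,L\ge1$,
$$\frac{\mathrm{OPT}-R_L}{N}\le\frac{gC}{T}+m+\sqrt{\frac{m\nu C}{2}}+\frac{m\tau C}{L}.$$
Suppose instead that traffic is divisible, so that quotas are not rounded and a fraction $p_e$ of the amount sent arrives. Then the two middle terms are absent.

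The last term is a start-up effect. When $\nu=0$ and $T\ge C$, the long-run loss is at most $g+m$ per node and slot, however large $C$ is.

### 6.3 A Matching Lower Bound

Call a scheduler *$H$-local* if the decision of a node in slot $t$ uses the slot-$t$ arrivals only within $H$ hops. It may use everything else, including the topology, the statistics, the past of the whole network and shared randomness. APDS is $(2T+2)$-local. The next theorem is proved in Appendix D.

**Theorem 3** There are absolute constants $c_0>0$ and $\Delta_0$ with the following property. For all $C\ge4$, $H\ge1$ and $\nu\in[0,1/4]$, there is a network with $\Delta\le\Delta_0$, $m\le4$, $u=1$, $\tau\le2$ and erasure variance at most $\nu$, on which every $H$-local scheduler satisfies
$$\frac{\mathrm{OPT}-\limsup_LR_L}{N}\ge c_0\Big(\frac CH+1+\sqrt{\nu C}\Big).$$

Thus Theorem 2 has the optimal order in $T$, $C$ and $\nu$ simultaneously. The hard instances use arrivals that are correlated across nodes, as the model allows.

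### 6.4 With One Spare Slot

Let $R^*_-$ be the average-budget optimum when every deadline is shortened by one slot. Appendix E gives a buffered variant of Algorithm 2 and proves the following.

**Theorem 4** Suppose that $\tau\ge2$, that the probabilities $p_e$ are constants, and that the arrivals of each flow have variance at most their mean. There is a distributed scheduler that satisfies (1), respects the original deadlines, and has
$$\frac{R^*_--\liminf_LR_L}{N}\le\frac{gC}{T}+3\tau^2m .$$
It uses $O(T+\tau)$ set-up exchanges, each with $\mathrm{poly}(m,\Delta)$ operations per node, and no later exchanges.

## 7 Comparisons with Existing Methods

The comparison is analytical. The table gives long-run relative gaps for fixed local parameters in a loaded network, meaning that the benchmark is of order $NC$.

| Method | Benchmark | Randomness | Relative gap |
|---|---|---|---|
| Truncation [2] | $R^*$ | concentrated | $O(1/\sqrt C)$ |
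| Probabilistic forwarding [4] | offline optimum | concentrated | $O(\sqrt{\log C/C})$ |
| APDS | $\mathrm{OPT}$ | any i.i.d. law | $O(1/T+1/C+\sqrt{\nu/C})$ |
| Any $H$-local scheduler | $\mathrm{OPT}$ | worst case | $\Omega(1/H+1/C+\sqrt{\nu/C})$ |
| Buffered variant | $R^*_-$ | concentrated | $O(1/T+1/C)$ |

For relative accuracy $\epsilon$, APDS needs $C$ of order $1/\epsilon+\nu/\epsilon^2$, compared with $\epsilon^{-2}\log(1/\epsilon)$ in [4]. It also covers bursts and outages of size $C$, for which concentration arguments give no vanishing gap. By Theorem 3, a rule that resolves overloads with a fixed number of exchanges loses a constant fraction on some network, however long it is trained.

The methods of [2, 4] retain some advantages. They run in polynomial time without a spare slot and are compared with larger benchmarks. The bound of [4] is also multiplicative at every load and depends more mildly on the local parameters.

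## 8 Conclusion

In this paper, distributed deadline scheduling was compared with the best centralized scheduler under per-slot budgets. The worst-case loss per node and slot was shown to be $\Theta(C/T+1+\sqrt{\nu C})$ at information radius $\Theta(T)$, and a sample-based method attaining it was given. For concentrated traffic, one spare slot was shown to remove the erasure term in polynomial time. Reducing the computation without a spare slot, and adding half-duplex constraints, are left for future work.

## A Proof of Lemma 1

Fix a scheduler. A node sends at most $C$ packets per slot, and packets in the same state are interchangeable. Let at most $(h-1)C$ packets wait in each state $(f,i,h)$, and drop the other waiting packets. By induction, the state then holds at least the smaller of $hC$ and its original population. Every original transmission can still be made, so we may assume $X_t(e)\le\tau C$.

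Write $\mathbb E[X_t\mid\xi_1,\dots,\xi_t]=x^{(t)}(\omega_t)$, where $x^{(t)}$ depends on the last $t$ entries and $x^{(0)}=0$. Each $x^{(t)}$ satisfies the budgets, since they are linear.

The variable $\xi_t$ is independent of $(X_{t-1},\xi_1,\dots,\xi_{t-1})$. Conditioning the inequality $\sum_{e\in\mathcal E(s)}X_t(e)\le Y_t(s)$ and using (3) therefore gives, almost surely,
$$\sum_{e\in\mathcal E(s)}x^{(t)}(e;\omega)\le a_{\xi_0}(s)+\sum_eM_{\xi_0}(s|e)\,x^{(t-1)}(e;\omega^-).$$
Average over $t=1,\dots,L$, and add to the right side the missing nonnegative term in $x^{(L)}$. This shows that $x=L^{-1}\sum_tx^{(t)}$ is feasible. Its value is $R_L$. The same proof applies to divisible traffic. ∎

## B Proof of Theorem 1

**Norm of $B$.** The squared norm of a nonnegative matrix is at most its largest row sum times its largest column sum. For the outflow, inflow and budget parts of $B$, these products are at most $m$, $(\Delta+1)m$ and $u^2m(\Delta+1)(\Delta+2)$. The map $\omega\mapsto\omega^-$ preserves measure. Hence
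$$\|B\|^2\le4(\Delta+1)m+u^2m(\Delta+1)(\Delta+2)\le\rho^2 .$$
Define
$$W(v,w)=\frac{\|v\|^2}{2\eta}+\frac{\|w\|^2}{2\theta}-\langle w,Bv\rangle .$$
Since $\eta\theta\rho^2=1/2$, we have $|\langle w,Bv\rangle|\le\|v\|^2/(4\eta)+\|w\|^2/(2\theta)$. Thus
$$\frac{\|v\|^2}{4\eta}\le W(v,w)\le\frac{3\|v\|^2}{4\eta}+\frac{\|w\|^2}{\theta}. \tag{5}$$

**Sampling error.** Put $\varepsilon_n=G_n-(\bar r-B^*z_{n-1})$, and condition on the samples of earlier iterations. By (2) and (4), each $\varepsilon_n(e;\omega)$ is a centered average of $T$ independent variables in $[0,1]$. So $\varepsilon_n$ has conditional mean zero, and $\mathbb E\|\varepsilon_n\|^2\le mN/(4T)$.

**One iteration.** Fix a feasible plan $x$ that does not depend on the samples, and any multiplier $z$. Write $\dot x=x_n-x_{n-1}$ and $\dot z=z_n-z_{n-1}$. Clipping is a projection onto a convex set, so
$$
\begin{aligned}
2\eta\langle G_n,x-x_n\rangle&\le\|x-x_{n-1}\|^2-\|x-x_n\|^2-\|\dot x\|^2,\\
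2\theta\langle Bx_n+B\dot x-c,\,z-z_n\rangle&\le\|z-z_{n-1}\|^2-\|z-z_n\|^2-\|\dot z\|^2 .
\end{aligned}
$$
Moreover,
$$\mathfrak L(x,z_n)-\mathfrak L(x_n,z)=\langle G_n-\varepsilon_n-B^*\dot z,\,x-x_n\rangle+\langle Bx_n-c,\,z-z_n\rangle .$$
The cross terms satisfy
$$\langle\dot z,B(x-x_n)\rangle+\langle z-z_n,B\dot x\rangle=\langle z-z_{n-1},B(x-x_{n-1})\rangle-\langle z-z_n,B(x-x_n)\rangle-\langle\dot z,B\dot x\rangle .$$
With $W_n=W(x-x_n,z-z_n)$, these relations give
$$
\begin{aligned}
\mathfrak L(x,z_n)-\mathfrak L(x_n,z)&\le W_{n-1}-W_n-W(\dot x,\dot z)+\langle\varepsilon_n,\dot x\rangle-\langle\varepsilon_n,x-x_{n-1}\rangle\\
&\le W_{n-1}-W_n+\eta\|\varepsilon_n\|^2-\langle\varepsilon_n,x-x_{n-1}\rangle ,
\end{aligned}
$$
where the last step uses (5).

**Summation.** Feasibility gives $\mathfrak L(x,z_n)\ge R(x)$. Also $W_T\ge0$, $\|x\|^2\le mN(\tau C)^2$ and $\|z\|^2\le mN+2N\le3mN$. Sum over $n$ and bound $W_0$ by (5). The resulting right side does not involve $z$, so $z$ may be chosen to minimize $\mathfrak L(\bar x,z)$. The terms $\langle\varepsilon_n,x-x_{n-1}\rangle$ have mean zero. Therefore
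$$T\big(R(x)-\mathbb E\Psi(\bar x)\big)\le mN\Big(\frac{3(\tau C)^2}{4\eta}+\frac3\theta+\frac\eta4\Big)=mN\tau C\Big(\frac{9\rho}4+2\rho+\frac1{12\rho}\Big)\le NgC .$$
Taking the supremum over $x$ completes the proof. ∎

## C Proof of Theorem 2

Condition on the samples and write $x=\bar x$. Let $\delta_t=x(\omega_t)-X_t\ge0$ be the part of the plan that is not carried out.

Every positive $u_{ke}$ is at least $1$. So the scaling in Algorithm 2 removes in total at most
$$\sum_k(1-\alpha_k)\sum_{e:u_{ke}>0}x(e;\omega_t)\le\sum_k(\Lambda_k-b_k)_+ .$$
Rounding removes at most $mN$ more.

The unfilled quota of state $s$ is at most $\big(\sum_{e\in\mathcal E(s)}x(e;\omega_t)-Y_t(s)\big)_+$. For $t\ge2$, equation (3) bounds this by
$$(Bx-c)_+(s;\omega_t)+\sum_eM_{\xi_t}(s|e)\,\delta_{t-1}(e)+\gamma_t(s)_- ,$$
where $\gamma_-=\max\{-\gamma,0\}$. Add the three losses and use (2) to obtain
$$|\delta_t|_1+r_{\xi_t}\cdot\delta_{t-1}\le|\delta_{t-1}|_1+|(Bx-c)_+(\omega_t)|_1+mN+\sum_s\gamma_t(s)_- . \tag{6}$$

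A slot has at most $NC$ transmissions. Each adds conditional variance at most $\nu$ to at most two states. Since $\gamma_t$ is centered, Cauchy–Schwarz gives
$$\sum_s\mathbb E\gamma_t(s)_-=\frac12\sum_s\mathbb E|\gamma_t(s)|\le\frac12\sqrt{mN\cdot2\nu NC}=N\sqrt{m\nu C/2}.$$

Since $\xi_t$ is independent of $\delta_{t-1}$, we have $\mathbb E[r_{\xi_t}\cdot\delta_{t-1}]=R(x)-\bar r\cdot\mathbb EX_{t-1}$. Sum (6) over $t=2,\dots,L+1$ and use $|\delta_1|_1\le mN\tau C$. Given the samples, the average reward is then at least
$$\Psi(x)-mN-N\sqrt{m\nu C/2}-mN\tau C/L .$$
Take the expectation over the samples, and apply Theorem 1 and Lemma 1. For divisible traffic there is no rounding and $\gamma_t=0$. ∎

## D Proof of Theorem 3

It suffices to give one network for each term and to choose the one whose term is largest. Throughout, $\mathcal I_i$ is the full neighborhood of $i$, and $P=C$. Each transmission uses one subcarrier and one power unit, and each flow has a fixed route. Links are reliable unless stated otherwise. Put $D=\lfloor C/4\rfloor\ge C/8$.

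A *monitor* $(J,b,w)$ is a silent node adjacent to the nodes of $J$ and to an extra source. That source receives $C-b$ packets per slot, of weight $w$ and deadline one, for a private sink. If the nodes of $J$ send $y$ packets in total, the extra flow can earn exactly
$$w\min\{C-b,\,C-y\}=w(C-b)-w(y-b)_+$$
and no more. The term $w(C-b)$ does not depend on the scheduler and is ignored. A monitor thus charges $w(y-b)_+$. The centralized schedules below satisfy all other budgets because $4D\le C$.

### D.1 The term $C/H$

Choose an even $\ell$ with $H<\ell\le H+2$. Take sources $0,\dots,2\ell+1$ with private sinks, and add the monitors $(\{j,j+1\},D,1)$. In each slot, a fair coin selects one of the two end sources to receive nothing. Every other source receives $D$ packets of weight one and deadline one. A centralized scheduler nets $(\ell+1)D$ by serving alternate sources.

Let $x_j$ be the number of packets sent by source $j$. Two consecutive sources, together with their monitor, net at most $D$.

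- If source $2\ell+1$ is empty, split the other sources except $\ell$ into $\ell$ consecutive pairs. The net reward is at most $\ell D+x_\ell$.
- If source $0$ is empty, use the $\ell+1$ pairs $(1,2),\dots,(\ell-1,\ell),(\ell,\ell+1),\dots,(2\ell,2\ell+1)$. They count source $\ell$ twice, so the net reward is at most $(\ell+1)D-x_\ell$.

For an $H$-local scheduler, $x_\ell$ is independent of the coin. It therefore loses at least $D/2$ per slot. Since $N=O(H)$, this is $\Omega(NC/H)$.

### D.2 A hidden bipartition

If $d-1$ is a prime congruent to $1$ modulo $4$, there are $d$-regular graphs of arbitrarily large girth in which every adjacency eigenvalue except the top one has absolute value at most $2\sqrt{d-1}$ [17]. Fix such a $d\ge1024$, and such a graph $\Gamma$ with $n$ vertices and girth greater than $2H+3$. By the eigenvalue bound, any set $S$ of at least $n/8$ vertices spans at least
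$$\tfrac12\big(d|S|^2/n-2\sqrt d\,|S|\big)\ge d|S|/32\ge4n$$
edges.

In each slot, color the vertices by independent fair coins. Call an edge *active* if its ends have different colors. The active graph is bipartite, so a centralized scheduler can find an independent set of size at least $n/2$ in it. Let $e(S)$ be the number of active edges inside $S$.

**Lemma 2** Suppose that each vertex decides whether to join $S$ from the states of the edges within distance $H$, and from randomness independent of the coloring. Then $\mathbb E[\,|S|-e(S)\,]\le n/7$.

*Proof.* The expectation is a sum of vertex terms and edge terms. By the girth condition, each term depends only on the edges of a tree, and on a tree the edge states are independent fair bits. The expectation is therefore unchanged if all edges are instead activated independently with probability $1/2$.

Under that law, some set of at least $n/8$ vertices spans no active edge with probability at most $2^n2^{-4n}$. The expected independence number is thus at most $n/8+n2^{-3n}\le n/7$. Deleting one end of each active edge in $S$ shows that $|S|-e(S)$ is at most the independence number. ∎

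In the next two networks, the state of an edge affects only the arrivals at the extra source of its monitor. The past and the shared randomness are independent of the current coloring. Hence Lemma 2 applies to the decisions of any $H$-local scheduler.

### D.3 The constant term

Give each vertex of $\Gamma$ a source with a private sink. The source receives one packet per slot, of weight one and deadline one. For each edge, put a monitor of weight one on its two sources, with $b=1$ if the edge is active and $b=2$ otherwise.

If $S$ is the set of transmitting sources, the net reward is at most $|S|-e(S)$. A centralized scheduler nets at least $n/2$, and an $H$-local one at most $n/7$. Since $N=O(n)$, the gap is $\Omega(N)$.

### D.4 The term $\sqrt{\nu C}$

By Section D.3, we may assume that $\nu C$ exceeds a large absolute constant. Choose $p\ge1/2$ with $p(1-p)=\nu$.

Give each vertex $v$ two sources $i_v$ and $i'_v$, a relay $j_v$, and a sink. The sources receive $D$ and $2D$ packets per slot, respectively, of weight one and deadline two. Both flows pass through $j_v$. The link from $i'_v$ to $j_v$ has success probability $p$. Add the monitors
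$$(\{i_v\},0,1/2),\qquad(\{i'_v\},0,p/2),\qquad(\{j_v\},D,1).$$
For each edge $vv'$, add the monitor $(\{i_v,i_{v'}\},b,1)$, with $b=D$ if the edge is active and $b=2D$ otherwise. Again $N=O(n)$.

Suppose that $i_v$ and $i'_v$ send $x_v$ and $y_v$ new packets in a slot. Sending older packets only adds charges. Then $Z_v=x_v+\mathrm{Bin}(y_v,p)$ packets reach the relay, and they net at most $\min\{D,Z_v\}$ in the next slot. Given the decisions,
$$\mathbb E\min\{D,Z_v\}-\frac{x_v+py_v}{2}=\frac D2-\frac12\,\mathbb E|Z_v-D| .$$
Define $\psi(k)=\min_{0\le y\le2D}\mathbb E|\mathrm{Bin}(y,p)-k|$. The packets of this slot net at most $nD/2-\mathbb EF$, where
$$F=\frac12\sum_v\psi(D-x_v)+\sum_{vv'\text{ active}}(x_v+x_{v'}-D)_+ .$$
Equality holds when the $y_v$ are minimizers and each relay forwards $\min\{D,Z_v\}$ packets.

We claim that, uniformly in $0\le k\le D$ and $p\ge1/2$,
$$\psi(k)=\sqrt{2(1-p)k/\pi}+O(1). \tag{7}$$
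By the mean central limit theorem [18], the Wasserstein-1 distance between a sum of independent centered variables $V_i$ and the centered normal law of the same variance is at most $\sum\mathbb E|V_i|^3/\sum\mathbb EV_i^2$. For centered Bernoulli variables this is at most $1$. So the binomial may be replaced by a normal variable $Z$ with mean $\mu=py$ and variance $\sigma^2=(1-p)\mu$. It satisfies
$$\max\{|\mu-k|,\ \sigma\sqrt{2/\pi}\}\le\mathbb E|Z-k|\le|\mu-k|+\sigma\sqrt{2/\pi}.$$
Put $\sigma_0=\sqrt{(1-p)k}$. If $\mu\le k-\sigma_0$, then $|\mu-k|\ge\sigma_0$. Otherwise $\sigma^2\ge\sigma_0^2-\sigma_0$, which gives $\sigma\ge\sigma_0-1$. This proves the lower bound in (7). The choice $y=\lfloor k/p\rfloor$ proves the upper bound.

Let $\kappa=\sqrt{2(1-p)D/\pi}$, which is at least a constant times $\sqrt{\nu C}$. A centralized scheduler takes $x_v=D$ on an independent set of size at least $n/2$, and $x_v=0$ elsewhere. Since $\psi(0)=0$, it has $F\le n(\kappa+O(1))/4$.

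For an $H$-local scheduler, put $S=\{v:x_v\ge0.55D\}$. As $\sqrt{0.45}>2/3$ and $\kappa$ is large, (7) gives $\psi(D-x_v)\ge2\kappa/3$ for $v\notin S$. Each active edge inside $S$ costs at least $D/10\ge\kappa/3$. By Lemma 2,
$$\mathbb EF\ge\frac\kappa3\,\mathbb E\big[n-|S|+e(S)\big]\ge\frac{2\kappa n}{7}.$$
The long-run gap is at least $n(\kappa/28-O(1))=\Omega(N\sqrt{\nu C})$. ∎

## E Proof of Theorem 4

All states below refer to the shortened deadlines, and flows with $\tau_f=1$ are ignored. The *depth* of state $(f,i,h)$ is $j=\tau_f-1-h$. Every transition raises the depth by one.

**Set-up.** Run Algorithm 1 on the mean network. Plans are then constant vectors, and no sampling is needed. Compute quotas as in Algorithm 2. Visit the states in order of depth and lower their integer quotas $q(e)$ just enough that
$$\bar q(s):=\sum_{e\in\mathcal E(s)}q(e)\le y(s):=\mathbb Ea_\xi(s)+\sum_eM(s|e)q(e).$$
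The derivation of (6) applies without the time index, with $q$ in place of $X$ and $\lfloor y\rfloor$ in place of $Y$. Here $\gamma(s)_-\le1$. By Theorem 1,
$$\bar r\cdot q\ge\Psi(\bar x)-2mN\ge R^*_--NgC/T-2mN. \tag{8}$$

**Buffered rule.** States with $y(s)=0$ receive no packets and are ignored. For any other state, of depth $j$, put $b=\lceil y/(2\tau)\rceil$ and $\beta_j=1-j/\tau$. A packet is *fresh* if it has never been held in a buffer. Suppose that $I$ packets enter the state in this slot, that $I^\circ$ of them are fresh, and that $Q$ packets were held in the previous slot.

1. Hold $Q'=\min\{b,\ (Q+I-\bar q)_+,\ I^\circ\}$ fresh packets for one slot, without changing their nominal state.
2. Give each pair $e$ of the state $\lfloor\beta_{j+1}q(e)\rfloor$ of the other fresh packets, as far as they last.
3. Fill the quotas with any packets not held in step 1, and drop the rest.

The quotas ensure (1). A packet is held at most once, so every delivery meets the original deadline. Given the past, both $I$ and $I^\circ$ have variance at most $y$. At depth zero this is the assumption on arrivals. At larger depths they are sums of independent Bernoulli variables with total mean at most $y$.

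**Supply of fresh packets.** Let $X^\circ_t(e)$ count the fresh packets assigned to $e$. Put
$$\delta^\circ_t(e)=\big(\beta_{j+1}q(e)-X^\circ_t(e)\big)_+,\qquad \sigma_t(s)=(\beta_{j+1}y+b-I^\circ)_+ .$$
By step 2,
$$\sum_{e\in\mathcal E(s)}\delta^\circ_t(e)\le|\mathcal E(s)|+\sigma_t(s).$$
The conditional mean of $I^\circ$ is at least $\beta_jy-\sum_eM(s|e)\delta^\circ_{t-1}(e)$. Also $\beta_{j+1}y+b\le\beta_jy-y/(2\tau)+1$. Apply the inequality $(v-a)_+\le v^2/(4a)$, with $a=y/(2\tau)$, to the downward deviation of $I^\circ$ from its conditional mean. This gives
$$\mathbb E\sigma_t(s)\le\sum_eM(s|e)\,\mathbb E\delta^\circ_{t-1}(e)+1+\tau/2 .$$
For $t\ge\tau$, iterate the last two displays down to depth zero and use $\sum_sM(s|e)\le1$. The sum of $\mathbb E\sigma_t$ over any one depth is then at most $mN(2+\tau/2)$. Hence
$$\sum_s\mathbb E\sigma_t(s)\le\tau mN(2+\tau/2)\le\tfrac32\tau^2mN. \tag{9}$$

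**Unfilled quotas.** Put $\delta_t=q-X_t$, so that $\sum_{e\in\mathcal E(s)}\delta_t(e)=(\bar q-Q-I)_+$. Define
$$\Phi(v)=\begin{cases}0,&v\le0,\\ v^2/(2b),&0\le v\le b,\\ v-b/2,&v\ge b.\end{cases}$$
This function is nondecreasing and $1$-Lipschitz, and its derivative is $(1/b)$-Lipschitz.

Let $Q''=\min\{b,(Q+I-\bar q)_+\}$. Checking the three ranges of $\Phi$ shows that
$$\Phi(b-Q'')+(\bar q-Q-I)_+=\Phi(b-Q+\bar q-I).$$
Moreover, $0\le Q''-Q'\le(b-I^\circ)_+\le\sigma_t(s)$. Finally,
$$\bar q-I\le y-I=\sum_eM(s|e)\delta_{t-1}(e)-\gamma,$$
where $\gamma$ is conditionally centered with variance at most $y$. By smoothness, this noise raises the expectation of $\Phi$ by at most $y/(2b)\le\tau$. Therefore
$$\mathbb E\Big[\Phi(b-Q')+\sum_{e\in\mathcal E(s)}\delta_t(e)\Big]\le\mathbb E\Big[\Phi(b-Q)+\sum_eM(s|e)\delta_{t-1}(e)+\sigma_t(s)\Big]+\tau .$$

Sum over states and slots, and use (2) and (9). The terms in $\Phi$ and $|\delta_t|_1$ are bounded and telescope. It follows that
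$$\bar r\cdot q-\liminf_LR_L\le\tfrac32\tau^2mN+\tau mN\le2\tau^2mN .$$
Adding (8) and using $2\le\tau^2$ proves the theorem. ∎
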